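# Directed Acyclic Graphs Are the Only Scale-Invariant Gaussian Models with Rational Maximum Likelihood Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian directed acyclic graph (DAG) model is fitted by a few regressions, whereas models with latent variables are usually fitted iteratively. We ask whether any other model can be fitted as a DAG is. We assume only that the model does not depend on the units of measurement, and prove that if its maximum likelihood estimate is a rational function of the sample covariance, then it is a DAG model, possibly restricted by inequalities. No graph, parametrization or conditional independence is assumed: the arrowheads and their acyclicity are derived from the estimator. The result covers latent variables, selection, correlated errors and feedback, and indeed every hypothesis about a correlation matrix. In particular, a Markov equivalence class of ancestral graphs has a rational estimator exactly when it includes a DAG.

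## 1 INTRODUCTION

Searching over Gaussian DAG models is practical largely because each candidate can be scored exactly and at once. One regresses every variable on its parents and multiplies the residual variances. The product depends only on the Markov equivalence class.

Ali et al. (2005) constructed a representative, the joined graph $\sup[\mathcal G]$, for the equivalence classes that arise when latent and selection variables are admitted. They showed that it reduces to the essential graph if the class includes a DAG. They went on to propose a search across the larger family of classes, with fitting done by the iterative algorithm of Drton and Richardson (2004). This leaves a question. Does admitting latent variables yield any new model that can be scored in closed form? Latent variables impose constraints other than conditional independences, so a full answer must look beyond ancestral graphs.

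Huh and Sturmfels (2014) ask more broadly which models share the rational estimators of Bayesian networks. For discrete data, Huh (2014) and Duarte et al. (2021) determined the algebraic form of such estimators. For Gaussian data, Sturmfels and Uhler (2010) showed that an undirected graphical model has a rational estimator if and only if its graph is chordal. Améndola et al. (2024) identified Gaussian models having rational estimators with the rational solutions of a nonlinear partial differential equation. In a different direction, Evans (2023) characterized the discrete latent variable models that equal DAG models by the absence of inequality constraints.

We find all solutions of the equation of Améndola et al. that come from scale-invariant models. There is one for each Markov equivalence class of DAGs, and there are no others.

Section 2 gives definitions and derives the equation. Section 3 studies the geometry of its solutions. Section 4 constructs the DAG, proves the main result (Theorem 4.2), and applies it to latent variable models.

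## 2 BACKGROUND

### 2.1 GAUSSIAN MODELS

Let $V$ index $n$ centred variables. Write $\mathrm{Sym}$ for the symmetric $V\times V$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\mathcal P$ for the positive definite cone. Principal submatrices are written $S_A$. Vectors in $\mathbb R^A$ are extended by zeros to $\mathbb R^V$. *Generic* means outside a proper algebraic subset.

A *model* is a non-empty set $M\subseteq\mathcal P$ of concentration matrices. A maximum likelihood estimate for the sample covariance $S$ minimizes
$$\ell_S(K)=\langle S,K\rangle-\log\det K-n$$
over $K\in M$.

**Definition 2.1** *A model $M$ is* scale invariant *if $\Lambda K\Lambda\in M$ whenever $K\in M$ and $\Lambda$ is a positive diagonal matrix.*

Equivalently, $M$ restricts only the correlation matrix. Every linear structural equation model specified by zero coefficients and zero error covariances is scale invariant, with or without cycles. It remains so after marginalizing or conditioning.

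**Definition 2.2** *A model $M$ is* explicit *if there are a rational map $\hat K$ and a non-empty open set $O\subseteq\mathcal P$ such that:*

*(a) $\hat K(S)$ minimizes $\ell_S$ over $M$ for each $S\in O$;*

*(b) every polynomial vanishing on $\hat K(O)$ vanishes on $M$.*

The formula need not hold for all data, so inequality constraints are allowed. Condition (b) excludes formulas that describe only estimates lying in a lower-dimensional part of the model. A semialgebraic model with irreducible Zariski closure is explicit exactly when it has maximum likelihood degree one.

### 2.2 GRAPHS AND MARKOV EQUIVALENCE

We follow the graphical terminology of Ali et al. (2005). For a DAG or maximal ancestral graph $\mathcal G$, the model $M(\mathcal G)$ consists of the Gaussian distributions obeying its separations. It is defined within $\mathcal P$ by polynomial equations. A conditional independence holds throughout $M(\mathcal G)$ only if the corresponding separation holds (Richardson and Spirtes, 2002). Two DAGs are Markov equivalent if and only if they share their skeleton and unshielded colliders (Verma and Pearl, 1991).

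Let $S_{vv\cdot B}=\det S_{B\cup v}/\det S_B$. For a DAG $\mathcal D$, the minimum of $\ell_S$ over $M(\mathcal D)$ is $\log F_{\mathcal D}(S)$, where
$$F_{\mathcal D}(S)=\prod_{v\in V}S_{vv\cdot \mathrm{pa}(v)}.$$
It is attained at $\nabla\log F_{\mathcal D}(S)$.

### 2.3 RATIONAL SCORES

**Definition 2.3** *A* rational score *is a non-zero real rational function $F$ on $\mathrm{Sym}$ such that, with $\hat K=\nabla F/F$:*

*(a) $F(\Lambda S\Lambda)=(\det\Lambda)^2F(S)$ for every invertible diagonal $\Lambda$;*

*(b) $\det\hat K=1/F$;*

*(c) $\hat K(S)\succ0$ for some $S\succ0$.*

Condition (b) is the equation of Améndola et al. (2024), written for the reciprocal function. We put $\psi=\log F$. Differentiating (a) gives $(\hat KS)_{vv}=1$, and hence $\langle S,\hat K\rangle=n$.

**Lemma 2.1** *If $M$ is scale invariant and explicit with estimator $\hat K$, then $F=1/\det\hat K$ is a rational score and $\nabla\log F=\hat K$.*

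**Proof**: Since $M$ is a cone, a minimizer satisfies $\langle S,K\rangle=n$. So $m(S)=\inf_M\ell_S$ equals $\log F$ on $O$. For $S\in O$, the affine function $S'\mapsto\ell_{S'}(\hat K(S))$ touches $m$ from above at $S$. Hence $\nabla\log F=\hat K$. Scale invariance gives $m(\Lambda S\Lambda)=m(S)+2\log\det\Lambda$. This proves (a) for $\Lambda$ near $I$, and so identically. □

We shall twice use the following fact.

**Lemma 2.2** *If $K\succ0$, $N$ is real symmetric, and $\det(K+\lambda N)$ is constant in $\lambda$, then $N=0$.*

**Proof**: The symmetric matrix $K^{-1/2}NK^{-1/2}$ has only zero eigenvalues. □

## 3 THE GEOMETRY OF A RATIONAL SCORE

Fix a rational score and factor it into distinct irreducible homogeneous polynomials, $F=\prod_jf_j^{\alpha_j}$. Let $Z$ be the union of their complex zero sets. Then $\hat K=\sum_j\alpha_j\nabla f_j/f_j$ is regular off $Z$. Its norm tends to infinity at a generic point of each component of $Z$.

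Let $X$ be the complex Zariski closure of the image of $\hat K$. The *likelihood correspondence* (compare Huh and Sturmfels, 2014) is
$$L=\{(K,S):K\text{ is an invertible smooth point of }X,\ \ S-K^{-1}\perp T_KX\}.$$
It is smooth and irreducible, and has the dimension of $\mathrm{Sym}$. Let $\pi(K,S)=S$. Throughout, $\Sigma$ denotes $K^{-1}$.

Differentiating $\langle S,\hat K\rangle=n$ and $\log\det\hat K=-\psi$ gives $\langle S-\hat K^{-1},d\hat K\rangle=0$. So generic points of the graph of $\hat K$ lie in $L$, and by dimension they are dense in $L$.

For $(K,S)\in L$, let $H$ be the Hessian of $\ell_S|_X$ at its critical point $K$. It is affine in $S$. At $S=\Sigma$ it is the form $g(B,B)=\operatorname{tr}(\Sigma B\Sigma B)$. The kernel of $d\pi$ is $\ker H$, and the Jacobian of $\pi$ is a non-vanishing multiple of $\det H$. The inverse function theorem now gives, on $L$,
$$S\notin Z\iff H\text{ is non-degenerate},\qquad\text{and then } K=\hat K(S),\quad \nabla^2\psi=-H^{-1}.\tag{1}$$
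Here $H^{-1}$ acts on data directions through their pairing with $T_KX$.

Let $M_F$ be the closure in $\mathcal P$ of the positive definite smooth points of $X$. Put
$$\Omega=\{S:\text{for some }\eta>0,\ \langle S,K\rangle\ge\eta\operatorname{tr}K\text{ for all }K\in M_F\}.$$
This is an open convex semialgebraic cone containing $\mathcal P$. It is invariant under $S\mapsto\Lambda S\Lambda$ for all real invertible diagonal $\Lambda$.

### 3.1 FOCAL POINTS

A *normal line* is a line $\lambda\mapsto(K,\Sigma+\lambda\nu)$ in $L$ with $K\succ0$ and $\nu$ real. By Definition 2.3(c), these lines are Zariski dense in $L$. A point of $L$ is *focal* if $H$ is degenerate there. Since $g\succ0$, all focal points on a normal line are real.

Let $(K,S)$ be a focal point on a generic normal line. It is a generic point of one irreducible component $R$ of $\{\det H=0\}$. Let $Y$ be the Zariski closure of $\pi(R)$, and let $\mathcal N$ be the real space $(T_SY)^\perp$. The complex diagonal group is connected, so it preserves $R$ and $Y$. In particular $S\in T_SY$. Define
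$$\Gamma=\{K'\in K+\mathcal N:K'\succ0,\ \det K'=\det K\}.$$
The next lemma is modelled on the description of the curvature surfaces of Dupin submanifolds (Cecil and Ryan, 1985).

**Lemma 3.1** *In this situation:*

*(i) $\dim\mathcal N\ge2$, $\Gamma\subseteq M_F$, and $(K',S)\in R$ for all $K'\in\Gamma$ near $K$;*

*(ii) $S\notin\Omega$;*

*(iii) if $ww^\top\in\mathcal N$ for a real $w\neq0$, then every element of $\mathcal N$ has the form $yw^\top+wy^\top$.*

**Proof**: (i) By (1), $Y\subseteq Z$. The map $\hat K$ stays bounded along points of $L$ approaching $(K,S)$. So $Y$ is not a component of $Z$, and $c=\dim\mathcal N\ge2$.

Let $m=\dim\ker H$. The fibres of $R\to Y$ have dimension $c-1$, so $m$ is $c-1$ or $c$. Along the normal line, $\det((1-\mu)H+\mu g)$ vanishes to order exactly $m$ at $\mu=0$.

Suppose $m=c$. Then $d\pi$ has image $T_SY$ at generic points of $R$. The $c$ local equations of $Y$ therefore pull back to functions vanishing doubly on $R$. So the Jacobian vanishes to order at least $2c-1>m$, a contradiction. Thus $m=c-1$ and the fibre has tangent space $\ker H$. The normal line is transverse to $R$, so $\Sigma-S\notin T_SY$, and hence $\Sigma\notin T_SY$.

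On $L$ we have $\langle S,K\rangle=n$, and therefore $-d\log\det K=\langle K,dS\rangle$. So $\log\det K$ descends locally from $R$ to $Y$, with differential $-K|_{T_SY}$. Both are constant on the fibre, which therefore lies locally in $\Gamma$.

Since $\Sigma\notin T_SY$, the set $\Gamma$ is the boundary in $K+\mathcal N$ of the closed convex set
$$\mathcal C=\{K'\in K+\mathcal N:K'\succ0,\ \det K'\ge\det K\}.$$
This set has non-empty interior and contains no line. So $\Gamma$ is a connected analytic hypersurface of dimension $m$, positively curved by strict concavity of $\log\det$. The fibre is open in it. Analytic continuation shows that $\Gamma\subseteq X$ and that smooth points of $X$ are dense in $\Gamma$. This proves (i).

We next show that linear optimization over $\mathcal C$ is rational. Consider those $\delta\notin T_SY$ for which $\langle\delta,\cdot\rangle$ has compact sublevel sets on $\mathcal C$. They form a connected open set, because $c\ge2$. On this set the minimizer $\kappa(\delta)$ is unique and analytic, and $\kappa(\Sigma)=K$.

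Near $K$, the set $\Gamma$ is a critical manifold of $\ell_S|_X$ with tangent space $\ker H$. For $\delta$ near $\Sigma$, the point $\kappa(\delta)$ is a non-degenerate critical point of $\langle\delta,\cdot\rangle$ on $\Gamma$. By the implicit function theorem it continues to a critical point of $\ell_{S+\mu\delta}|_X$. So (1) gives
$$\kappa(\delta)=\lim_{\mu\to0}\hat K(S+\mu\delta)\tag{2}$$
for generic $\delta$ near $\Sigma$. The right side is rational in $\delta$. Hence (2) holds generically on the whole domain of $\kappa$.

(ii) We have $\langle S,\cdot\rangle=n$ on $\Gamma\subseteq M_F$. If $S\in\Omega$, then $\Gamma$ is bounded, and so $\mathcal C$ is compact. By (2), $\kappa(-\delta)=\kappa(\delta)$. A generic linear function is then constant on $\mathcal C$, which is absurd.

(iii) Suppose some $B\in\mathcal N$ is non-zero as a quadratic form on $w^\perp$. After multiplying $B$ by a scalar, $K+B$ is positive semidefinite on $w^\perp$ with a null vector $u\in w^\perp$. For $0<\theta<1$ and large $\tau$, the matrix $K+\theta B+\tau ww^\top$ lies in $\mathcal C$. Thus $\inf_{\mathcal C}u^\top K'u=0$.

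For generic $\delta\succ0$, the function $h(\lambda)=\min_{\mathcal C}\langle\delta+\lambda uu^\top,\cdot\rangle$ is therefore $o(\lambda)$ as $\lambda\to\infty$. The arithmetic–geometric mean inequality gives
$$h(\lambda)\ge n\{\det(\delta+\lambda uu^\top)\det K\}^{1/n}\to\infty.$$
No rational function behaves in this way, contradicting (2). So every element of $\mathcal N$ vanishes on $w^\perp$, as claimed. □

### 3.2 CONCAVITY

We now show that the rational formula is valid throughout $\Omega$.

**Lemma 3.2** *(i) The function $\psi$ extends to a concave $C^1$ function on $\Omega$. Its gradient $\hat K(S)$ is the unique minimizer of $\ell_S$ on $M_F$, and $\psi(S)$ is the minimum.*

*(ii) For $S\in\Omega$, the map $\hat K$ is constant on the part in $\Omega$ of the line through $S$ and $\hat K(S)^{-1}$.*

*(iii) $\partial\Omega\subseteq Z$.*

**Proof**: Take a component of $\Omega\setminus Z$ on which $\hat K\succ0$. There $\hat K$ takes values in $M_F$. Suppose its boundary in $\Omega$ contains a hypersurface. At a generic point $S$ of that hypersurface just one factor $f$ vanishes, and $|f|\hat K$ tends to a non-zero multiple $N$ of $\nabla f$. As $N$ is a limit of elements of $M_F$, we have $\langle S,N\rangle>0$. This contradicts Euler's identity.

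So $Z\cap\Omega$ has codimension at least two, and $\hat K\succ0$ on $\Omega\setminus Z$. The identity $\langle S,\hat K\rangle=n$ shows that $\hat K$ is bounded near each point of $\Omega$.

By Lemma 3.1(ii), a generic normal line has no focal point in $\Omega$. So $H\succ0$ along its part in $\Omega$, and $\hat K$ is constant there. By (1), $\nabla^2\psi\preceq0$ on $\Omega\setminus Z$. Generic segments in $\Omega$ miss $Z$, so $\psi$ extends to a concave function. For $K\in M_F$, the function $S\mapsto\ell_S(K)$ is a limit of tangent planes of $\psi$. It therefore lies above $\psi$, with equality at $K^{-1}$.

Let $K$ and $K'$ be two limits of $\hat K$ along generic sequences tending to $S\in\Omega$. Both have determinant $e^{-\psi(S)}$, so both lie in $M_F$. On the line through $S$ and $K^{-1}$, within $\Omega$, we have $\psi=\ell_\cdot(K)$. Along it, the affine function $\ell_\cdot(K')-\ell_\cdot(K)$ is non-negative and vanishes at the interior point $S$. So it vanishes at $K^{-1}$, which forces $K'=K$. This proves (i) and (ii).

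For (iii), suppose some point of $\partial\Omega$ lies outside $Z$. Choose a generic $S\notin\overline\Omega$ near it. The ray $S+\tau I$, $\tau\ge0$, misses $Z$, and $\hat K$ is bounded on it. However, $\ell_S$ is unbounded below on $M_F$. So the minimizers $K$ of $\ell_S(K)+\eta(\operatorname{tr}K)^2$ on $M_F$ are unbounded as $\eta\downarrow0$.

For such a minimizer put $S'=S+2\eta(\operatorname{tr}K)I$. Then
$$\ell_{S'}(K')-\ell_{S'}(K)\ge-\eta(\operatorname{tr}K'-\operatorname{tr}K)^2\qquad(K'\in M_F).$$
The function $\ell_\Sigma$ grows quadratically near its minimizer $K$. By continuity of $\hat K$, it follows that $\hat K((1-\theta)\Sigma+\theta S')=K$ for small $\theta>0$. Rationality gives $\hat K(S')=K$, contradicting boundedness on the ray. □

Three consequences will be used repeatedly.

First, $F$ is continuous on $\mathcal P$, increasing in the semidefinite order, and homogeneous of degree $n$. Thus on $\mathcal P$,
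$$F(S)\ge\det S,\qquad\text{and}\qquad a^{-1}S\preceq S'\preceq aS\ \Longrightarrow\ a^{-n}\le F(S')/F(S)\le a^n.\tag{3}$$

Second, $F$ and $\hat K$ remain rational when some coordinates are fixed at special values. By continuity, the restriction is the limit along a generic direction of approach, and that limit is rational.

Third, $F_W(S_W)=F(S_W\oplus I)$ is a rational score on each $W\subseteq V$. Indeed, changing the signs of variables outside $W$ shows that $\hat K(S_W\oplus I)=\nabla\log F_W\oplus I$.

## 4 CONSTRUCTING THE DAG

We first find a set that behaves like a vertex together with its parents. We then identify the vertex, delete the edges into it, and repeat.

### 4.1 FINDING A FAMILY

**Definition 4.1** *A non-empty set $A\subseteq V$ is* unbounded *if $F(S+\mu I)\to0$ as $\mu\downarrow0$, where $S\succeq0$ has a one-dimensional kernel with support $A$. The collection of unbounded sets is $\mathcal U(F)$.*

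In words, an exact linear relation among the variables in $A$ makes the likelihood unbounded. By (3) and Definition 2.3(a), the choice of $S$ is immaterial. Singletons are unbounded, and $\mathcal U(F_W)\subseteq\mathcal U(F)$.

Given $A$, fix any $k\in A$ and put $P=A\setminus k$ and $U=V\setminus A$. We use the coordinates $(t,\beta,\chi,Q)$, where
$$\beta=S_P^{-1}S_{Pk},\quad z=e_k-\beta,\quad t=z^\top Sz=S_{kk\cdot P},\quad\chi=(Sz)_U,\quad Q=S_{V\setminus k}.$$
Replacing the $k$th variable by its residual is a change of basis with determinant one. In the new basis, the chain rule gives
$$\hat K=\begin{pmatrix}\psi_t&r^\top\\ r&\nabla_Q\psi\end{pmatrix},\qquad 2r_U=\psi_\chi,\quad 2r_P=Q_P^{-1}(\psi_\beta-Q_{PU}\psi_\chi).\tag{4}$$

To magnify $F$ near $t=0$, multiply selected coordinates of $(\beta,\chi)$ by $\varepsilon$ and put $t=\varepsilon^d\tau$, with $d>0$ rational. Then
$$F=\varepsilon^{e(d)}(F_d+o(1)),$$
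where $F_d$ is a non-zero rational function of $\tau$ and the other coordinates. Logarithmic derivatives converge at generic points.

The Newton polygons of the numerator and denominator of $F$ describe the dependence on $d$. The function $F_d$ is a monomial in $\tau$ for all but finitely many $d$. The function $e$ is continuous, with slope the degree of that monomial. The leading terms of $F_d$ at $\tau=\infty$ and at $\tau=0$ are the monomials for slightly smaller and slightly larger $d$ respectively.

The *rescaled* matrix $\hat K$ is (4) with its first row and column multiplied by $\varepsilon^{d/2}$. Its determinant is $\varepsilon^d/F$.

**Lemma 4.1** *Let the selected coordinates be $\chi$, or let $U=\emptyset$ and select one coordinate of $\beta$. Suppose that $e(2)=2$ and $F_2=C\tau+O(\tau^2)$, where $C$ is positive and increasing in $Q\succ0$. Then $e(d)=d$ and $F_d=C\tau$ for all $d>2$. In particular, $F$ vanishes at generic points with $t=0$.*

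**Proof**: Otherwise take the least $d>2$ at which the claim fails. Then $e(d)=d$, and $F_d\sim C\tau$ at infinity. Since $r=O(\varepsilon^{-1})$, the rescaled off-diagonal block tends to zero. With $\Psi=\log F_d$, we obtain
$$\Psi_\tau\,\det\nabla_Q\Psi=1/F_d.\tag{5}$$

Fix generic values of the other coordinates. At a zero or pole of $F_d$, the function $\Psi_\tau$ has a pole. At every other complex $\tau$, (5) shows that $\Psi_\tau\neq0$. So its only zero is a simple one at infinity. It therefore has one pole, and $F_d=C(\tau-q)$ with $q$ real and rational in the other coordinates.

Now (5) reads
$$\det\Big(\nabla_Q\log C-\frac{\nabla_Qq}{\tau-q}\Big)=\frac1C.$$
The matrix $\nabla_Q\log C$ is positive semidefinite, and by this identity it is invertible. Lemma 2.2 gives $\nabla_Qq=0$.

But $q$ is homogeneous of degree one in $(\chi,Q)$ and of degree $d$ in the selected coordinates. Its degree in $Q$ is thus $1-d$ in the first case and $1$ in the second. Hence $q=0$, a contradiction. □

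**Lemma 4.2** *Let $A$ be maximal in $\mathcal U(F)$, and select $\chi$. Then $e(2)=2$ and $F_2=C\tau$, where $C$ is positive, increasing in $Q$, and independent of $\chi$.*

**Proof**: There are three steps.

I. *The limit is concave.* At $\chi=0$, the function $F$ is rational in $t$, tends to zero with $t$, and is at least $t\det Q$. So it has a simple zero at $t=0$. By (3), $e(2)=2$. This settles the case $U=\emptyset$.

Fix a generic $\beta$. Then $(\tau,\chi,Q)$ are linear coordinates, so $\psi-2\log\varepsilon$ is concave in them on the region where $S\succ0$. This region does not depend on $\varepsilon$. Concave functions converging on a dense set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). So $\Psi=\log F_2$ extends to a concave function on the region, increasing in $Q$. Also $F_2(a^2\tau,a\chi)=a^2F_2(\tau,\chi)$ for $a\ne0$. In particular $\Psi$ is even in $\chi$.

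II. *When $Q=Q_P\oplus I$, the function $\Psi$ is constant along each coordinate axis of $\chi$.* Fix $u\in U$ and work with $F_W$, where $W=A\cup u$. Restrict to $Q=Q_P\oplus s$, with $s=S_{uu}$. By homogeneity and scale invariance in the variable $u$,
$$\varepsilon^{-2}F_W\to\tau s\,e^{\varphi(x)},\qquad x=\frac{\chi_u^2}{\tau s}.$$
Here $e^\varphi$ is rational in $(x,\beta,Q_P)$. By (3), it is finite and non-zero at $x=0$.

The rescaled $r_P$ tends to zero, by (4). The rescaled $\hat K$ is bounded, because it is positive definite and has inner product $n$ with a fixed positive definite matrix. Its $(P,u)$ block is rational in $\varepsilon$, and is odd in $\varepsilon$ by a change of sign of the variable $u$. So this block also tends to zero. Taking determinants, with primes denoting derivatives in $x$, gives
$$E(x)\det\nabla_{Q_P}\varphi=e^{-\varphi},\qquad E=(1-x\varphi')^2-x\varphi'^2.$$

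Fix generic $(\beta,Q_P)$. Then $E$ is non-zero away from the zeros and poles of $e^\varphi$. At such a zero or pole $x_0\ne1$, the function $E$ has a double pole. If $e^\varphi$ has order $\alpha\neq0$ at $x=1$, then $\alpha\le1$ by (3), and $E$ has a simple pole with residue $\alpha(\alpha-2)\ne0$. So $E$ has no finite zero.

Suppose $\varphi$ depends on $x$. Then $E$ has a pole, and must vanish at infinity. This forces $x\varphi'\to1$, and hence $E\sim-1/x$. So $E$ has just one pole, which is simple. It follows that $e^\varphi$ is proportional to $1-x$.

Now use the coordinates belonging to $(W,k)$ for $F_W$, and select $\beta_u$. Call the new magnified residual variance $\tau'$. When $Q=Q_P\oplus s$, we have $\beta_u=\chi_u/s$ and $\tau'=\tau(1-x)$. So the limit of $\varepsilon^{-2}F_W$ there is a positive multiple of $\tau'$. By (3), for general $Q\succ0$ the limit lies between two positive multiples of $\tau'$. It is increasing in $Q$. Lemma 4.1 now shows that $W$ is unbounded, contrary to maximality of $A$.

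III. *The function $\Psi$ is independent of $\chi$.* Set $\tau=1$ and define
$$\Delta(\chi)=\Psi(1,0,Q)-\Psi(1,\chi,Q).$$
This is convex, even and non-negative. We claim that at generic points
$$\Delta\le c\,\|\nabla_\chi\Delta\|^2,\tag{6}$$
with $c$ locally uniform in $(\chi,Q)$.

Write $S$ for the magnified data matrix, whose first row is $(1,b^\top)$ with $b=(0_P,\chi)$. Let $K$ be the limit of the rescaled $\hat K$, with off-diagonal block $\rho$. By (4), $\rho_U=\Psi_\chi/2$ and $\|\rho\|=O(\|\Psi_\chi\|)$. The limit $K'$ at $-\chi$ differs from $K$ only in the sign of $\rho$.

Since $\langle S,K\rangle=n$ and $\det K=e^{-\Psi}$, both $K$ and $\Sigma$ are locally bounded. So $S''=(1+\theta)\Sigma-\theta S$ is positive definite for a locally uniform $\theta>0$. Lemma 3.2, applied before passing to the limit, gives $\ell_{S''}(K')\ge\ell_{S''}(K)$.

Let $\hat b$ be the off-diagonal block of $\Sigma$, so that $\hat b=O(\|\rho\|)$. The last inequality says that
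$$-\theta\rho^\top b\le-(1+\theta)\rho^\top\hat b=O(\|\rho\|^2).$$
By convexity, $\Delta\le\chi^\top\nabla_\chi\Delta=-2\rho^\top b$. This proves (6).

Let $a(h)=h^{-2}\max_{\|\chi\|\le h}\Delta$. Convexity bounds $\|\nabla_\chi\Delta\|$ by $4h\,a(2h)$ on the ball of radius $h$. So (6) gives
$$a(h)\le16c\,a(2h)^2.$$
At $Q=Q_P\oplus I$, Step II and convexity give $a(h_0)=0$ for a small $h_0$. For nearby $Q$ we therefore have $16c\,a(h_0)<1/2$, and so $16c\,a(2^{-j}h_0)\le2^{-2^j}$. Thus $\Delta$ vanishes to infinite order at $\chi=0$. Since $F_2$ is rational, it is independent of $\chi$. Homogeneity gives $F_2=C\tau$. □

**Lemma 4.3** *If $A$ is maximal in $\mathcal U(F)$, then $\partial\Omega$ contains a non-empty open subset of the smooth real hypersurface $\{t=0,\ Q\succ0\}$. Consequently $\{\det S_A=0\}\subseteq Z$.*

**Proof**: For $Q\succ0$ and $\beta$ without zero entries, let $q(\beta,\chi,Q)=\inf\{t:S\in\Omega\}$. This function is semialgebraic.

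The matrix with $t=0$ and $\chi=0$ lies on $\partial\Omega$, because $A$ is unbounded. A supporting functional there is positive semidefinite, and so is a multiple of $zz^\top$. Hence $q\ge0$. Since $\mathcal P\subseteq\Omega$, also $q=O(\|\chi\|^2)$.

Suppose $q$ vanishes on no open set. A semialgebraic function has a Puiseux expansion in $\varepsilon$ whose coefficients are analytic on some open set of parameters, and which may be differentiated termwise in those parameters. On such a set,
$$q(\beta,\varepsilon\chi,Q)=\varepsilon^d(q_0+o(1)),\qquad q_0>0,\quad d\ge2.$$
By Lemmas 4.1 and 4.2, $e(d)=d$ and $F_d=C\tau$. On the other hand, $t=q$ is generically a smooth point of $Z$, by Lemma 3.2(iii). So $\psi_t\to\infty$ as $t\downarrow q$.

Fix a constant $\lambda>1/q_0$. By concavity, for small $\varepsilon$ there is a unique $t_\lambda>q$ with $\psi_t=\lambda\varepsilon^{-d}$. For fixed $\tau>q_0$ we have $\varepsilon^d\psi_t\to1/\tau<\lambda$. So $\varepsilon^{-d}t_\lambda\to q_0$. The bounds $0\le\psi_t\le\lambda\varepsilon^{-d}$ to the right of $t_\lambda$ then give $\varepsilon^{-d}F(t_\lambda)\to Cq_0$.

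These two quantities are semialgebraic. After shrinking the parameter set we may differentiate their limits. For each parameter $y$ among $(\beta,\chi,Q)$, the chain rule gives, at $t=t_\lambda$,
$$\psi_y\to\partial_y\log C-(\lambda-1/q_0)\,\partial_yq_0.$$
By (4), the rescaled $\hat K$ at $t_\lambda$ tends to $K_0+(\lambda-1/q_0)N$. Here $K_0=q_0^{-1}\oplus\nabla_Q\log C\succ0$, and $N$ is real symmetric, independent of $\lambda$, with first diagonal entry one.

The limiting determinant is $1/(Cq_0)$ for every $\lambda$. Using $n+1$ values of $\lambda$ contradicts Lemma 2.2. So $q$ vanishes on an open set. The last assertion follows from Lemma 3.2(iii) and irreducibility of $\det S_A$. □

### 4.2 INFERRING THE ARROWHEADS

The choice of $k$ in Section 4.1 was arbitrary. We now find a vertex at which the arrowheads can be placed.

**Lemma 4.4** *If $A$ is maximal in $\mathcal U(F)$, then there is a $k\in A$ whose regression on $A\setminus k$ has the same coefficients and residual variance under $\hat K(S)^{-1}$ as under $S$, for all $S\succ0$.*

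**Proof**: Take a generic normal line $(K,\Sigma+\lambda\nu)$. Let $(K,S)$ be a point on it with $S_Aw=0$ for some non-zero $w\in\mathbb R^A$. By Lemma 4.3 and (1), this point is focal. Its component $R$ lies in $\{\det S_A=0\}$.

The rank of $S_A$ is locally constant on $Y$, so $ww^\top\in\mathcal N$ for every kernel vector $w$. By Lemma 3.1(iii), the kernel is one-dimensional, and each element of $\mathcal N$ has the form $yw^\top+wy^\top$. Let $B$ be the support of $w$. It is locally constant on $R$.

Given such a $y$, subtract a multiple of $w$ so that $y^\top\Sigma w=0$. Then $G=I+\sigma\Sigma yw^\top$ has determinant one. So for every real $\sigma$,
$$K_\sigma=G^\top KG=K+\sigma(yw^\top+wy^\top)+\sigma^2(y^\top\Sigma y)ww^\top\tag{7}$$
lies in $\Gamma$.

I. *The support $B$ is a proper subset of $A$.* Suppose $B=A$. By Lemma 4.3 and diagonal scaling, there are matrices $S'\in\partial\Omega$ with $S'_Aw=0$ for which $(S'w)_{V\setminus A}$ ranges over an open set. For these,
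$$0\le\langle S',K_\sigma\rangle=\langle S',K\rangle+2\sigma y^\top S'w$$
for all $\sigma$. Hence $y\in\mathbb R^A$.

Invariance of $Y$ under diagonal scaling gives $y_v(Sw)_v+w_v(Sy)_v=0$ for every $v$. So $S_Ay=0$, and $y$ is a multiple of $w$. Then $\dim\mathcal N=1$, contrary to Lemma 3.1(i).

II. *The supports at two singular points of the line are nested.* Let $w'$, with support $B'$, be the kernel vector at a second point. Suppose $B\not\subseteq B'$. Put
$$\mathcal Y=\{y\in\mathbb R^A:(Sy)_B=0\}.$$
Differentiating $S_Aw=0$ along $R$, with $w\in\mathbb R^B$, shows that $yw^\top+wy^\top\in\mathcal N$ for every $y\in\mathcal Y$.

Take $y\in\mathcal Y$ with $y^\top\Sigma w=0$, and take $\sigma$ small in (7). By Lemma 3.1(i), the line through $K_\sigma^{-1}$ and $S$ is normal at $K_\sigma$. Since $w\in\mathbb R^A$ and $S_Aw=0$,
$$(K_\sigma^{-1})_A=G_A^{-1}\Sigma_AG_A^{-\top},\qquad S_A=G_A^{-1}S_AG_A^{-\top}.$$
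So the second singular point persists on the new line, with kernel vector
$$G_A^\top w'=w'+\sigma(y^\top\Sigma w')w.$$
Its support must still be $B'$. Hence $y^\top\Sigma w'=0$.

Also $w^\top\Sigma w'=0$, because $w$ and $w'$ belong to distinct eigenvalues of $\nu_A$ relative to $\Sigma_A$. As $S_Aw'$ is proportional to $\Sigma_Aw'$, it is orthogonal to all of $\mathcal Y$. Thus $S_Aw'\in S_A\mathbb R^B$. The kernel of $S_A$ lies in $\mathbb R^B$, so $w'\in\mathbb R^B$ and $B'\subseteq B$.

III. *One column of the inverse is constant.* By Steps I and II, some $k\in A$ lies in none of the supports. Simultaneous diagonalization gives
$$(\Sigma_A+\lambda\nu_A)^{-1}=\sum_j\frac{w_jw_j^\top}{1+\lambda\mu_j},$$
and $(w_j)_k=0$ whenever $\mu_j\ne0$. The $k$th column therefore does not depend on $\lambda$. This column determines the regression in question.

There are finitely many choices of $k$, so one of them works on a Zariski dense set of data. By rationality and continuity it works on all of $\mathcal P$. □

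### 4.3 MAIN RESULTS

**Theorem 4.1** *Every rational score equals $F_{\mathcal D}$ for some DAG $\mathcal D$.*

**Proof**: We use induction on $|\mathcal U(F)|$.

Suppose first that only singletons are unbounded. For $A=\{k\}$, scale invariance gives $F_2=F$. So by Lemma 4.2, $F$ depends only on the diagonal of $S$. Definition 2.3 then gives $F=\prod_vS_{vv}$, the score of the empty graph.

Otherwise choose a maximal $A$ with $|A|\ge2$. Take $k$ from Lemma 4.4, and define $P$, $z$ and $t=S_{kk\cdot P}$ as before.

I. *The function $F^0=F\,S_{kk}/t$ is a rational score with fewer unbounded sets.* Its logarithmic gradient is
$$K^0=\hat K-zz^\top/t+e_ke_k^\top/S_{kk}.$$
Put $\zeta=\hat K^{-1}z/t$. Lemma 4.4 says that $\zeta_k=1$ and $\zeta_P=0$. Hence $\hat K-zz^\top/t$ is positive semidefinite, with kernel spanned by $\zeta$. Since $z^\top\zeta=e_k^\top\zeta=1$, we get $K^0\succ0$ and
$$\det K^0=(t/S_{kk})\det\hat K=1/F^0.$$
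Definition 2.3(a) is clear.

As $F^0\ge F$, we have $\mathcal U(F^0)\subseteq\mathcal U(F)$. At $\chi=0$, (3) gives $F^0\ge S_{kk}\det Q$, so $A\notin\mathcal U(F^0)$. By induction, $F^0=F_{\mathcal D^0}$ for a DAG $\mathcal D^0$.

Moreover $K^0\zeta=e_k/S_{kk}$. So the covariance $\Sigma^0=(K^0)^{-1}$ fitted under $\mathcal D^0$ satisfies
$$\Sigma^0_{kk}=S_{kk},\qquad\Sigma^0_{Pk}=0.\tag{8}$$

II. *We may take $k$ to have no parents in $\mathcal D^0$.* By (8), every normal vector $\nu$ of $M(\mathcal D^0)$ has $\nu_{kk}=0$. So $e_ke_k^\top$ is everywhere tangent, and the model is closed under $K\mapsto K+\tau e_ke_k^\top$ for $\tau\ge0$. As $\tau\to\infty$, the distribution of the other variables tends to their distribution conditional on variable $k$.

Suppose $a\to c\leftarrow b$ is an unshielded collider with $c$ an ancestor of $k$. The set $B=\mathrm{pa}(a)\cup\mathrm{pa}(b)$ d-separates $a$ and $b$, and $k\notin B\cup\{a,b\}$. By the limit above, $a$ and $b$ are independent given $B\cup k$ throughout the model. But the collider d-connects them given that set, a contradiction.

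So the subgraph on the ancestors of $k$ has no unshielded collider, and its skeleton is chordal. Maximum cardinality search orients a chordal graph acyclically, without unshielded colliders, and with any chosen vertex first (Tarjan and Yannakakis, 1984). Reorient this subgraph with $k$ first. No edge enters it from outside, so the result is a Markov equivalent DAG.

III. *The edges from $P$ to $k$ can be added.* Now that $k$ has no parents, it is generically correlated with each of its descendants. By (8), none of them lies in $P$. Adding $p\to k$ for all $p\in P$ therefore gives a DAG $\mathcal D$. Its score is $F^0\,t/S_{kk}=F$. □

**Theorem 4.2** *A scale-invariant Gaussian model $M$ is explicit if and only if there is a DAG $\mathcal D$ such that $M\subseteq M(\mathcal D)$ and $M$ has non-empty interior in $M(\mathcal D)$. The rational estimator is then that of $\mathcal D$, and $\mathcal D$ is unique up to Markov equivalence.*

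**Proof**: Let $M$ be explicit. By Lemma 2.1 and Theorem 4.1, $\hat K=\nabla\log F_{\mathcal D}$ for some $\mathcal D$. Definition 2.2(b) gives $M\subseteq M(\mathcal D)$. The map $\hat K$ is generically a submersion onto $M(\mathcal D)$, so $\hat K(O)$ has non-empty interior there. Such a set is Zariski dense in $M(\mathcal D)$, which gives uniqueness.

Conversely, take $O$ to be the preimage of the interior of $M$ under $\nabla\log F_{\mathcal D}$. □

Scale invariance cannot be dropped, as the model $\{\kappa I:\kappa>0\}$ shows. Nothing is gained by asking only for a closed-form score. If the minimum of $\ell_S$ is attained on an open set, and equals there a rational function plus a linear combination of logarithms of polynomials, then its gradient is a rational estimator.

**Corollary 4.1** *For a maximal ancestral graph $\mathcal G$, the model $M(\mathcal G)$ is explicit if and only if $[\mathcal G]$ includes a DAG. In particular, it is not explicit if $\sup[\mathcal G]$ has a bi-directed edge.*

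**Proof**: The model is scale invariant and is defined by polynomial equations. If it is Zariski dense in $M(\mathcal D)$, it equals $M(\mathcal D)$, and then $\mathcal D\in[\mathcal G]$. The converse is immediate. A bi-directed edge of $\sup[\mathcal G]$ is present in every member of the class. □

**Corollary 4.2** *Let $M$ be the observed model of a linear Gaussian DAG with latent and selection variables, and let $\mathcal G$ be its maximal ancestral graph. If $M$ is explicit, then $[\mathcal G]$ includes a DAG $\mathcal D$, the graph $\sup[\mathcal G]$ is the essential graph of $\mathcal D$, and $M$ satisfies no polynomial equation beyond those of $M(\mathcal D)$.*

**Proof**: By Theorem 4.2, $M$ and some $M(\mathcal D)$ satisfy the same polynomial equations. They therefore satisfy the same conditional independences, so $\mathcal D\in[\mathcal G]$. Theorem 4.3 of Ali et al. (2005) states that the joined graph of a class containing a DAG is the essential graph of that DAG. □

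## 5 CONCLUSIONS

Among Gaussian models that do not depend on units of measurement, a rational estimator exists only for DAG models and their restrictions by inequalities. The scale-invariant solutions of the equation of Améndola et al. (2024) that define statistical models thus correspond exactly to essential graphs. The chordality theorem of Sturmfels and Uhler (2010) is the special case of undirected graphs.

For equivalence class search, the result locates the limit of exact scoring by rational formulas. As soon as latent variables, selection or feedback produce equality constraints that no DAG produces, no such formula is available, however the model is parametrized or represented.

Our proof concerns rational estimators only. It leaves open which scale-invariant models can be fitted when radicals are also allowed.
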